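\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def \dx{\, \mathrm{d}}

\begin{document}

\title{A Short Proof of the Limit Cut Theorem for Rank Modulated Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank modulated degree (RMD) graphs are nearest neighbor graphs in which the degree of a node grows with its empirical density rank. Aksoylar, Qian and Saligrama justify them by a limit theorem for the ratio cut (RCut) and normalized cut (NCut) across a hyperplane. We give a short, self-contained proof. One binomial tail bound shows that the sample looks uniform under magnification, and the limits of the ranks, the cut and the volumes then follow by bounded convergence. The convergence is almost sure, holds for the actual data-dependent degrees, and needs only $\log n\ll k\ll n$ in every dimension. We obtain the RCut limit exactly as stated. The balancing constant stated for NCut is incorrect in general, as an example shows, and we prove the NCut limit with the correct constant.
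\end{abstract}

\section{Introduction}

Spectral clustering approximately minimizes the ratio cut (RCut) or normalized cut (NCut) of a neighborhood graph, and on the usual graphs these objectives can overlook a small cluster. Aksoylar, Qian and Saligrama \cite{AQS} address this with rank modulated degree (RMD) graphs, which give a node few neighbors where the data are sparse and many where they are dense. Their main theorem \cite[Thm.~IV.2]{AQS} describes the large-sample limits of RCut and NCut across a fixed hyperplane. It comes with a consistency theorem for the ranks \cite[Thm.~IV.1]{AQS}.

Their argument has two parts. For the ranks, it splits the sample into blocks, estimates expected neighbor distances with error terms, and applies the inequalities of Chernoff, McDiarmid and Hoeffding. For the cut, it outlines an extension of the analysis of $k$-nearest neighbor ($k$-NN) graphs in \cite{MLH08}. The expected cut is integrated against the law of the neighbor radius and reduced to volumes of spherical caps, and McDiarmid's inequality controls the fluctuations. In this second part the random degrees are replaced by their deterministic limits.

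\vspace{5pt}
\noindent
{\bf Our contributions:} \\
We derive both theorems from one elementary lemma: magnified around an interior point of the support, the sample converges to a multiple of Lebesgue measure. The cut is \emph{exactly} the integral over the hyperplane of the number of cut edges starting in a small sliding window, suitably normalized. The lemma gives the pointwise limit of this integrand, and bounded convergence does the rest.

We therefore need no expected cut, no concentration inequality for a graph functional, no sample splitting and no estimate of a boundary layer. Once the lemma is known, the argument concerns one fixed sample sequence, so the dependence between ranks and edges causes no difficulty. It uses no derivative of the density, and in dimension one it weakens $k\gg\sqrt n$ to $k\gg\log n$. It also shows that the NCut constant in \cite{AQS} must be corrected, because modulating the degrees changes the volumes of the two sides.

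\vspace{5pt}
\noindent
{\bf Related work:} \\
The RCut limit for RMD graphs already appears in \cite{QSZ}. The unmodulated case is due to Maier, von Luxburg and Hein \cite{MLH08,MLH13}, who also obtain convergence rates, which we do not. Consistency of nearest neighbor ranks is proved by sample splitting in \cite{ZS,RSQ}. For graphs with a fixed connection radius, \cite{GSB} treats the cut as a $U$-statistic and expresses the limiting constant by the integral that we use in Eq.~\eqref{eq:T}. Optimal cuts of $k$-NN graphs are studied in \cite{GT} through transport maps and $\Gamma$-convergence.

The closest work in technique is that of M\"uller and Penrose \cite{MP} on fixed-radius graphs. They also control the sample by tail bounds on boxes smaller than the connection radius, and then invoke limit theorems for nonlocal perimeters. Our lemma uses the same standard device, and its last part is a local form of the consistency theorem of Devroye and Wagner \cite{DW}. Integrating a locally homogeneous limit is a familiar idea in geometric probability \cite{PY,Yukich} and in the blow-up method of \cite{FM}. Our use of Skorokhod's representation follows the usual proof of the extended continuous mapping theorem. We claim only the combination of these ideas into a short proof, and the corrections.

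Sec.~\ref{sec:rmd} defines the graph, Sec.~\ref{sec:analysis} states and discusses the theorems, and Sec.~\ref{sec:conclusion} concludes. The appendix contains the complete proofs.

\section{Rank Modulated Degree (RMD) Graphs}\label{sec:rmd}

Let $x_1,x_2,\ldots$ be i.i.d.\ points of $\mathbb R^d$ with law $\mu$ and density $f$, and let $V=\{x_1,\ldots,x_n\}$. The integers $k$ and $k_0$ depend on $n$, and $a_n\ll b_n$ means $a_n/b_n\to0$. We write $|A|$ for Lebesgue measure, $B(z,t)$ for a closed ball, and $\eta_d=|B(0,1)|$, with $\eta_0=1$.

\vspace{5pt}
\noindent
{\bf (1) Ranks:} \\
Let $D_j(z)$ be the distance from $z\in\mathbb R^d$ to its $j$-th nearest point in $V\setminus\{z\}$. As in \cite[Sec.~III]{AQS}, put
\[
\bar D(z)=\frac1{k_0}\sum_{j=1}^{k_0}D_j(z),\qquad
R(z)=\frac1n\,\#\{x\in V:\bar D(z)\le \bar D(x)\}.
\]

\noindent
{\bf (2) Edges:} \\
Fix $\lambda\in(0,1]$ and let $k_\lambda(z)$ be $k(\lambda+2(1-\lambda)R(z))$, rounded up or down. Note that $k_\lambda\le2k$. Each $x\in V$ sends an unweighted edge $(x,y)$ to each of its $k_\lambda(x)$ nearest neighbors $y$. The choice $\lambda=1$ gives the $k$-NN graph.

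\vspace{5pt}
\noindent
{\bf (3) Cuts:} \\
A hyperplane $S$ splits $V$ into $V^+$ and $V^-$. Let $cut_n(S)$ count the edges between them in both directions, and let $vol(V^\pm)=\sum_{x\in V^\pm}k_\lambda(x)$. With the normalization used in \cite[Sec.~IV]{AQS},
\[
RCut_n(S)=cut_n(S)\Big(\frac1{\#V^+}+\frac1{\#V^-}\Big),\qquad
NCut_n(S)=cut_n(S)\Big(\frac1{vol(V^+)}+\frac1{vol(V^-)}\Big).
\]

\section{Analysis of RMD Graphs}\label{sec:analysis}

\emph{Regularity conditions:} We use the following consequences of the conditions in \cite{AQS}.
\begin{itemize}
\item[(R1)] $f$ vanishes outside a compact set $C$. On $C$ it is continuous and $0<f_{min}\le f\le f_{max}$.
\item[(R2)] $\mu\{f=t\}=0$ for every $t$.
\end{itemize}
The limit cut theorem of \cite{AQS} also imposes the general assumptions of \cite{MLH08}, of which we use three.
\begin{itemize}
\item[(G1)] $|\partial C|=0$.
\item[(G2)] There are $\gamma\in(0,1]$ and $t_0>0$ with $|B(z,t)\cap C|\ge\gamma\eta_dt^d$ for all $z\in C$ and $t\le t_0$.
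\item[(G3)] $S$ splits $C$ into parts $C^\pm$ of positive mass, and $S\cap\partial C$ has surface measure zero in $S$.
\end{itemize}
For $d=1$, $S$ is a point and surface measure is counting measure. Define
\[
p(z)=\mu\{x:f(x)\le f(z)\},\qquad \rho(z)=\lambda+2(1-\lambda)p(z).
\]

We begin with the ranks. Allowing the point to move with $n$ is what lets us apply the result to the nodes of the graph.

\begin{theorem}\label{thm:rank}
Assume (R1), (R2), (G1) and $\log n\ll k_0\ll n$. Almost surely, for every $z\notin\partial C$ and every sequence $z_n\to z$,
\[
R(z_n)\longrightarrow p(z).
\]
\end{theorem}

The reason is that $\bar D$, once rescaled, converges to a decreasing function of $f$, and ranks are unaffected by rescaling. The statements in \cite{AQS} leave $k_0$ implicit, and our range includes the choice $k_0=\sqrt n$ made there. Remark~\ref{rem:G1} removes (G1), and Remark~\ref{rem:split} covers the split-sample rank from the appendix of \cite{AQS}.

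The main result is the following.

\begin{theorem}\label{thm:cut}
Assume (R1), (R2), (G1)--(G3), $\log n\ll k\ll n$ and $\log n\ll k_0\ll n$. Then, for every $d\ge1$, almost surely
\begin{align}
\frac1k\sqrt[d]{\frac nk}\,RCut_n(S)&\longrightarrow C_d\,B_S\int_{S\cap C}f^{1-\frac1d}(s)\rho^{1+\frac1d}(s)\dx s,\label{eq:rcut}\\
\sqrt[d]{\frac nk}\,NCut_n(S)&\longrightarrow C_d\,\tilde B_S\int_{S\cap C}f^{1-\frac1d}(s)\rho^{1+\frac1d}(s)\dx s,\label{eq:ncut}
\end{align}
where
\[
C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}},\qquad
B_S=\frac1{\mu(C^+)}+\frac1{\mu(C^-)},\qquad
\tilde B_S=\frac1{m^+}+\frac1{m^-},\qquad m^\pm=\int_{C^\pm}\rho\dx\mu .
\]
\end{theorem}

With $r=(k/n)^{1/d}$, both formulas follow at once from the limits of the balancing terms and of the cut term,
\begin{gather}
\frac{\#V^\pm}{n}\longrightarrow\mu(C^\pm),\qquad \frac{vol(V^\pm)}{nk}\longrightarrow m^\pm,\label{eq:balance}\\
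\frac{cut_n(S)}{nkr}\longrightarrow C_d\int_{S\cap C}f^{1-\frac1d}(s)\rho^{1+\frac1d}(s)\dx s,\label{eq:cut}
\end{gather}
which are proved in the appendix.

\vspace{5pt}
\noindent
{\bf Comparison with the original statements:} \\
Eq.~\eqref{eq:rcut} is the RCut formula of \cite{AQS}. The NCut formula there has $B_S$ in place of $\tilde B_S$. If volumes are measured in the unmodulated $k$-NN graph, that formula is just Eq.~\eqref{eq:rcut}. For the volumes of the RMD graph it is false in general. By (R2), $p(x_1)$ is uniform on $[0,1]$, so $m^++m^-=1$. Hence $\tilde B_S=B_S$ exactly when $m^+\in\{\mu(C^+),\mu(C^-)\}$.

For a counterexample take $f(x)=2x/3$ on $C=[1,2]$, $\lambda=1/2$, and let $S$ be the median. All the hypotheses of \cite{AQS} on $f$ and $S$ hold. Here $p$ is the distribution function, so the left side has $m^-=\int_0^{1/2}(\frac12+u)\dx u=\frac38$. Thus $\tilde B_S=\frac{64}{15}$ while $B_S=4$, and the limit in Eq.~\eqref{eq:ncut} is $\frac{16}{15}$ rather than $1$.

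The same density shows that Theorem~\ref{thm:rank} must exclude boundary points. Only half of a small interval centered at $z=2$ carries mass, so this point is ranked as if its density were $f(2)/2=\min_C f$. Hence $R(2)\to0$, although $p(2)=1$.

\section{Conclusion}\label{sec:conclusion}

The limit cut theorem for RMD graphs follows from the local uniformity of the sample and bounded convergence. Degree modulation multiplies the cost of cutting at $s$ by $\rho^{1+1/d}(s)$, as \cite{AQS} asserts. For NCut it also reweights the mass of each side by $\rho$.

\section{Appendix: Proofs of Theorems}

Let $r=(k/n)^{1/d}$ and $r_0=(k_0/n)^{1/d}$, and let $C^\circ$ be the interior of $C$. The sample magnified around $z$ is the measure
\[
\nu_z(A)=\frac1k\,\#\big(V\cap(z+rA)\big).
\]
Lemma~\ref{lem:local} gives the limits of $\nu_z$ and of the distances $D_j$. It is placed after the two proofs and uses neither theorem.

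We use two textbook facts about laws on Euclidean space \cite[Thms.~11.4.1 and 11.7.2]{Dudley}. The empirical measures of an i.i.d.\ sequence almost surely converge weakly to its law (Varadarajan). Weakly convergent laws can be realized by almost surely convergent random variables (Skorokhod).

Fix a sample sequence of distinct points of $C$ whose empirical measures converge weakly to $\mu$, and for which Lemma~\ref{lem:local} holds both with $(k,r)$ and with $(k_0,r_0)$. Almost every sequence qualifies. From now on \emph{the sample is deterministic}. On an auxiliary probability space, with probability $\mathbb P'$ and expectation $\mathbb E'$, choose
\[
W_n\text{ uniform on }\{x_1,\ldots,x_n\},\qquad W\sim\mu,\qquad W_n\to W\quad\mathbb P'\text{-a.s.}
\]
By (G1), $W\in C^\circ$ almost surely.

\vspace{5pt}
\noindent\textbf{Proof of Theorem \ref{thm:rank}:}

If $z_n\to z\in C^\circ$, Lemma~\ref{lem:local}(c) and bounded convergence give
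\begin{equation}\label{eq:g}
\frac{\bar D(z_n)}{r_0}=\int_0^1\frac{D_{\lceil tk_0\rceil}(z_n)}{r_0}\dx t\longrightarrow g(z):=\frac d{d+1}\big(\eta_df(z)\big)^{-1/d}.
\end{equation}
The integrand is bounded because it is at most its value at $t=1$, which converges. If $z\notin C$, then $\bar D(z_n)$ stays away from zero, so Eq.~\eqref{eq:g} holds with $g(z)=\infty$.

Apply Eq.~\eqref{eq:g} to both $z_n\to z$ and $W_n\to W$. By (R2), $g(W)\ne g(z)$ almost surely, so
\[
R(z_n)=\mathbb P'\{\bar D(z_n)\le\bar D(W_n)\}\longrightarrow\mathbb P'\{g(z)\le g(W)\}=\mathbb P'\{f(W)\le f(z)\}=p(z).\tag*{$\blacksquare$}
\]

\vspace{5pt}
\noindent\textbf{Proof of Theorem \ref{thm:cut}:}

By Theorem~\ref{thm:rank} and Lemma~\ref{lem:local}(c), whenever $z_n\to z\in C^\circ$,
\begin{equation}\label{eq:radius}
\frac{k_\lambda(z_n)}k\longrightarrow\rho(z),\qquad
\frac{D_{k_\lambda(z_n)}(z_n)}r\longrightarrow a(z):=\Big(\frac{\rho(z)}{\eta_df(z)}\Big)^{1/d}.
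\end{equation}

\emph{1. The balancing terms.} We have
\[
\frac{\#V^\pm}n=\mathbb P'\{W_n\in C^\pm\},\qquad
\frac{vol(V^\pm)}{nk}=\mathbb E'\Big[\frac{k_\lambda(W_n)}k\,\mathbb I_{\{W_n\in C^\pm\}}\Big].
\]
Since $W\in C^\circ\setminus S$ almost surely, Eq.~\eqref{eq:radius} and bounded convergence give Eq.~\eqref{eq:balance}.

\emph{2. The cut as an integral.} Choose coordinates with $S=\mathbb R^{d-1}\times\{0\}$. Let $\pi$ be the orthogonal projection onto $S$, and let $Q=[0,1]^{d-1}$ be the unit cube of $S$ (so $Q=S$ if $d=1$). For $s\in S$ put
\[
c_n(s)=k^{-2}\,\#\{\text{cut edges }(x,y):\pi(x)\in s+rQ\}.
\]
Each cut edge is counted for a set of $s$ of measure $r^{d-1}$. As $r^d=k/n$,
\begin{equation}\label{eq:window}
\frac{cut_n(S)}{nkr}=\int_Sc_n(s)\dx s.
\end{equation}

Define $L$ by $\gamma\eta_df_{min}L^d=3$, and let $A=Q\times[-L,L]$. By (G2) and Lemma~\ref{lem:local}(a), for large $n$ every ball $B(z,Lr)$ with $z\in C$ contains more than $2k$ sample points. So all edges have length at most $Lr$, and each edge counted by $c_n(s)$ starts in the box $s+rA$. By Lemma~\ref{lem:local}(a) again, for large $n$ and all $s$,
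\[
c_n(s)\le2\nu_s(A)\le 4Lf_{max}+1 .
\]
Moreover $c_n(s)=0$ unless $s+rA$ meets $C$. Hence the $c_n$ vanish outside a fixed bounded set, and $c_n(s)\to0$ for $s\notin C$. By (G3) and bounded convergence in Eq.~\eqref{eq:window}, it remains to find the limit of $c_n(s)$ for $s\in S\cap C^\circ$.

\emph{3. The limit of the integrand.} Fix such an $s$ and let $a=a(s)$. Since $\rho\le2$, we have $a<L$. For $b>0$ let
\[
T_b=\{(u,v)\in\mathbb R^d\times\mathbb R^d:\ \pi(u)\in Q,\ \|u-v\|\le b,\ u\text{ and }v\text{ lie on different sides of }S\}.
\]
Let $0<\epsilon<a$. For large $n$, every node $x\in s+rA$ satisfies $|D_{k_\lambda(x)}(x)/r-a|<\epsilon$: apply Eq.~\eqref{eq:radius} with $z_n$ the worst such node. Such a node sends an edge to every other node within distance $(a-\epsilon)r$, and to none beyond $(a+\epsilon)r$. Since $(u,v)\in T_{a-\epsilon}$ forces $u\in A$, we obtain
\begin{equation}\label{eq:sandwich}
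(\nu_s\otimes\nu_s)(T_{a-\epsilon})\le c_n(s)\le(\nu_s\otimes\nu_s)(T_{a+\epsilon}).
\end{equation}

By Lemma~\ref{lem:local}(b), $(\nu_s\otimes\nu_s)(T)\to f(s)^2|T|$ when $T$ is a product of two boxes. The same then holds for $T=T_b$, because a bounded set with null boundary lies between two finite disjoint unions of boxes of nearly equal volume. Given $w=v-u$ with $\|w\|\le b$, the admissible $u$ form the product of $Q$ and an interval of length $|w_d|$. Therefore
\begin{equation}\label{eq:T}
|T_b|=\int_{\|w\|\le b}|w_d|\dx w=2\eta_{d-1}\int_0^bt\,(b^2-t^2)^{\frac{d-1}2}\dx t=\frac{2\eta_{d-1}}{d+1}\,b^{d+1}.
\end{equation}
Letting $n\to\infty$ and then $\epsilon\to0$ in Eq.~\eqref{eq:sandwich} gives
\[
c_n(s)\longrightarrow\frac{2\eta_{d-1}}{d+1}\,f(s)^2a^{d+1}=C_d\,f^{1-\frac1d}(s)\rho^{1+\frac1d}(s).
\]
This proves Eq.~\eqref{eq:cut} and the theorem. \hfill$\blacksquare$

\vspace{5pt}
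\begin{lemma}\label{lem:local}
Assume (R1) and $\log n\ll k\ll n$. Almost surely the following hold for every ball or box $A$ (with or without its faces), every sequence $z_n\to z\in C^\circ$, and every integer sequence $j_n$ with $j_n/k\to t\in(0,\infty)$:
\begin{itemize}
\item[(a)] $\sup_{y\in\mathbb R^d}\big|\nu_y(A)-\int_Af(y+ru)\dx u\big|\to0$;
\item[(b)] $\nu_{z_n}(A)\to f(z)|A|$;
\item[(c)] $D_{j_n}(z_n)/r\to\big(t/(\eta_df(z))\big)^{1/d}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Write $N(P)=\#(V\cap P)$. Fix $\epsilon\in\{1,\frac12,\frac13,\ldots\}$ and tile $\mathbb R^d$ by half-open cubes $P$ of side $\epsilon r$. Each $N(P)$ is binomial with mean $n\mu(P)\le f_{max}\epsilon^dk$. For a binomial variable $N$ with mean $m$, Bernstein's inequality gives $\mathbb P\{|N-m|>\tau\}\le2e^{-\tau^2/(2m+\tau)}$. So the bound
\begin{equation}\label{eq:cube}
|N(P)-n\mu(P)|\le\epsilon^{d+1}k
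\end{equation}
fails with probability at most $2e^{-ck}$, where $c=\epsilon^{2d+2}/(2f_{max}+1)$. Only $O(n)$ cubes meet $C$, the others are empty, and $\sum_nne^{-ck}<\infty$. By the Borel--Cantelli lemma, almost surely, for each such $\epsilon$, Eq.~\eqref{eq:cube} holds for all cubes once $n$ is large.

The set $y+rA$ contains $O(\epsilon^{-d})$ cubes and partly overlaps $O(\epsilon^{1-d})$ others, with constants depending only on $A$. For each of the latter, both $N(P)$ and $n\mu(P)$ are at most $(f_{max}+1)\epsilon^dk$. Summing over the cubes, uniformly in $y$,
\[
|N(y+rA)-n\mu(y+rA)|\le O(\epsilon^{-d})\,\epsilon^{d+1}k+O(\epsilon^{1-d})\,\epsilon^dk=O(\epsilon k).
\]
Since $n\mu(y+rA)=k\int_Af(y+ru)\dx u$ and $\epsilon$ is arbitrarily small, (a) follows.

(b) This follows from (a), because $r\to0$ and $f$ is continuous at $z$.

(c) Let $a$ be the claimed limit. By (b), $\nu_{z_n}(B(0,b))\to t(b/a)^d$. So for large $n$ the ball $B(z_n,br)$ contains fewer than $j_n$ sample points if $b<a$, and more than $j_n$ if $b>a$.
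\end{IEEEproof}

\vspace{5pt}
The proofs are now complete. The remarks below cover variants of the setting.

\begin{remark}\label{rem:G1}
Theorem~\ref{thm:rank} holds without (G1). By the Lebesgue density theorem and Egorov's theorem, almost all of $C$ is covered by disjoint Borel sets $K_1,K_2,\ldots\subset C$, on each of which $|B(z,t)\setminus C|/t^d\to0$ uniformly as $t\to0$. If $z_n\to z$ within one $K_m$, part (b) of the lemma still follows from (a), and so do (c) and Eq.~\eqref{eq:g}. Let $m(x)$ be the index of the set containing $x$, and apply the two textbook facts to the pairs $(x_i,m(x_i))$. Then $W_n$ eventually lies in the same $K_m$ as $W$, and the proof is unchanged.
\end{remark}

\begin{remark}\label{rem:split}
The appendix of \cite{AQS} uses the rank $m_1^{-1}\#\{j\le m_1:\bar D^{(j)}(z)<\bar D^{(j)}(x_j)\}$. Here $\bar D^{(j)}$ is the average of $(l/i)^{1/d}D_i$ over $l/2<i\le3l/2$, computed in the $j$-th of $m_1$ blocks of $m_2$ further points. Both theorems hold for this rank if $m_1\to\infty$ and $\log n\ll l\ll m_2$. The union bound in the lemma absorbs a factor $m_1\le n$, so the lemma holds uniformly over the blocks with $(m_2,l)$ in place of $(n,k)$. In place of Eq.~\eqref{eq:g}, part (c) gives $(m_2/l)^{1/d}\bar D^{(j)}(z_n)\to(\eta_df(z))^{-1/d}$ uniformly in $j$. The proof of Theorem~\ref{thm:rank} then runs with $W_{m_1}$ in place of $W_n$. The proof of Theorem~\ref{thm:cut} uses only the conclusion of Theorem~\ref{thm:rank} and $0\le R\le1$.
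\end{remark}

\begin{remark}
Theorem~\ref{thm:cut} also holds if the graph is made undirected by joining two nodes when one of them selects the other (or when both do), with each edge counted in both directions. Edges still have length at most $Lr$, so all degrees are $O(k)$ by part (a) of the lemma. If $z_n\to z\in C^\circ$, every node within $O(r)$ of $z_n$ has neighbor radius $(a(z)+o(1))r$ by Eq.~\eqref{eq:radius}. So Eq.~\eqref{eq:sandwich} persists. By part (b), the degree of a node $z_n$, divided by $k$, tends to $f(z)\eta_da(z)^d=\rho(z)$, so Step~1 persists too.
\end{remark}

\end{document}
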